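# The Exponential Worst-Case Cost of Single-Timescale Top-$k$ Gradient Descent Ascent without Error Feedback

Claude

*Autonomous unpublished manuscript*

## Abstract

Error feedback is usually justified by gradient noise, nonsmoothness, or disagreement among workers. When none of these is present, Top-$k$ gradient descent does not need it. We ask whether the same holds for gradient descent *ascent*. We consider identical workers with exact gradients and constant algorithm parameters. The gradient operator is strongly monotone and cocoercive with condition number $\chi$, so the uncompressed method needs $O(\chi)$ iterations per digit of accuracy.

We prove that Top-$k$ descent ascent without error feedback converges linearly when both players use the same sufficiently small step size. However, suppose that Top-$k$ keeps a fixed fraction, at most $1/4$, of the coordinates, and that $k\ge\sqrt\chi$. Then the best common step size and momentum parameter need $\exp(\Theta(\sqrt\chi))$ iterations per digit in the worst case. Error feedback reduces this to $O(\chi)$. Unequal step sizes also restore polynomial complexity: a ratio of order $\chi$ suffices, and a ratio of order $\chi/\log^2\chi$ is necessary.

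## 1 Introduction

Distributed AUC maximization and adversarial training lead to problems of the form

$$\min_{x\in\mathbb R^d}\max_{y\in\mathbb R^{d'}} f(x,y)=\frac1K\sum_{i=1}^K f^{(i)}(x,y),\tag{1}$$

where worker $i$ holds $f^{(i)}$. [Zhang *et al.*, 2023] solve Eq. (1) by stochastic gradient descent ascent with momentum (SGDAM), compressing each player's momentum in both directions. They analyze two variants with error feedback. A third variant without it, SGDAM-NEF, appears only as an experimental baseline. It performs markedly worse, even though the data are split at random among the workers.

For minimization, the role of error feedback is well understood. Biased compression can fail because of noise or nonsmoothness [Karimireddy *et al.*, 2019], or because the workers disagree [Beznosikov *et al.*, 2023]. Without these obstacles, a compressed gradient is a descent direction and no correction is needed. This suggests a question about the unanalyzed baseline:

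> *If all workers have the same smooth, strongly-convex-strongly-concave objective and compute exact gradients, does SGDAM-NEF converge, and how fast?*

The usual arguments settle neither direction. *1) For an upper bound*, the contraction property of the compressor is not enough, because some contractive compressors diverge at every step size (Remark 1). *2) For a lower bound*, the known counterexamples cannot be reused, because they rely on the obstacles we have removed.

We measure difficulty by $\chi=\ell/\mu$, where the gradient operator is $\mu$-strongly monotone and $1/\ell$-cocoercive. Let $\alpha$ be the contraction parameter of the compressor. In the setting above, with constant parameters, our contributions are as follows.

- **Convergence.** With no momentum and a small common step size, the method converges linearly for every nearest-point compressor, including Top-$k$, scaled sign and low-rank truncation. It needs $\exp(O(\sqrt{\chi/\alpha}))$ iterations per digit.
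- **A matching lower bound.** For Top-$k$ with $d,d'\ge4k$, every common step size and momentum parameter needs $\exp(\Omega(\min\{k,\sqrt\chi\}))$ iterations per digit on some instance. This matches the upper bound when $\alpha$ is fixed and $k\ge\sqrt\chi$.
- **The remedies.** Error feedback gives $O(\chi/\alpha)$. Without it, a step-size ratio of $8\chi/\alpha$ gives polynomial complexity. In the matching regime, this ratio is necessary up to a factor $O(\log^2\chi)$.

To our knowledge, this is the first superpolynomial benefit of error feedback for Top-$k$ on smooth problems with no noise and no heterogeneity.

## 2 Related Works

### 2.1 Minimax Optimization Algorithms

Cocoercivity is a standard condition for analyzing descent ascent with one step size [Loizou *et al.*, 2021]. Nonconvex-strongly-concave problems are usually treated with two timescales [Lin *et al.*, 2020]. For nonconvex-PŁ problems, [Ha, 2026] shows that a large ratio is necessary even without compression. On our class the uncompressed method needs no separation, so the need for it comes entirely from Top-$k$.

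The closest mathematical relative of our problem is fictitious play, which also moves along a maximizer of a linear function. It converges in zero-sum games [Robinson, 1951], at rate $1/t$ in continuous time [Harris, 1998]. In discrete time it can be much slower [Daskalakis and Pan, 2014; Abernethy *et al.*, 2026]. Our potential function is the analogue of the continuous-time one, and this contrast suggested our lower bound. Those results concern bilinear games on simplices and do not give rates for Eq. (1). We also borrow the strategy of prescribing a cycle and then interpolating a function through it, which [Goujaud *et al.*, 2023] used for the heavy-ball method.

### 2.2 Communication-Efficient Distributed Optimization Algorithms

Plain error feedback is analyzed in [Stich *et al.*, 2018; Karimireddy *et al.*, 2019], and the recursive version in [Richtárik *et al.*, 2021]. For smooth strongly convex minimization with one worker and exact gradients, compressed gradient descent needs only $O(\chi/\alpha)$ iterations per digit [Beznosikov *et al.*, 2023]. In that setting its worst-case rate is even better than that of either feedback scheme [Berg Thomsen *et al.*, 2025].

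For strongly monotone problems, [Beznosikov *et al.*, 2022] obtain polynomial complexity with contractive compressors, using error feedback and occasional uncompressed rounds. The guarantees of [Zhang *et al.*, 2023] also rely on error feedback. Neither work determines the complexity of Top-$k$ descent ascent without it.

## 3 Methodology

### 3.1 Problem Setup

**Definition 1.** *A map $\mathcal C$ is a greedy $\alpha$-contraction, with $\alpha\in(0,1]$, if the following hold.*

1. *There is a closed set $\mathcal S$, invariant under multiplication by real scalars, such that $\mathcal C(g)$ is a nearest point of $\mathcal S$ to $g$ for every $g$.*
2. *$\|g-\mathcal C(g)\|^2\le(1-\alpha)\|g\|^2$ for every $g$.*

For Top-$k$, $\mathcal S$ consists of the $k$-sparse vectors and $\alpha=k/d$. For scaled sign, it consists of the multiples of sign vectors. For low-rank truncation, it consists of the matrices of bounded rank. Compressing the $x$ and $y$ blocks separately by greedy $\alpha$-contractions is again a greedy $\alpha$-contraction, which we also denote by $\mathcal C$.

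Optimizing along each line in $\mathcal S$ gives

$$\langle\mathcal C(g),g\rangle=\|\mathcal C(g)\|^2\ge\alpha\|g\|^2,\qquad \|\mathcal C(g)\|=\max_{v\in\mathcal S,\ \|v\|\le1}\langle g,v\rangle,\tag{2}$$

$$\varphi(g):=\tfrac12\|\mathcal C(g)\|^2=\max_{v\in\mathcal S}\big\{\langle g,v\rangle-\tfrac12\|v\|^2\big\}.\tag{3}$$

Hence $\|\mathcal C(\cdot)\|$ is 1-Lipschitz, and $\varphi$ is convex with subgradient $\mathcal C(g)$ at $g$.

Write $z=(x,y)$ and $F(z)=(\nabla_xf(z),-\nabla_yf(z))$.

**Assumption 1.** *All workers hold the same $f$, compute exact gradients, and use the same compressor.*

**Assumption 2.** *There are $0<\mu\le\ell$ such that, for all $z,z'$,*

$$\langle F(z)-F(z'),z-z'\rangle\ge\max\Big\{\mu\|z-z'\|^2,\ \tfrac1\ell\|F(z)-F(z')\|^2\Big\}.\tag{4}$$

We denote this class by $\mathcal F(\mu,\ell)$ and put $\chi=\ell/\mu$. Its members are $\ell$-smooth, $\mu$-strongly convex in $x$ and $\mu$-strongly concave in $y$. Each has a unique saddle point $z_*$.

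### 3.2 Descent Ascent with and without Error Feedback

Under Assumption 1, all workers upload the same message. It already belongs to $\mathcal S$, so the server's compression leaves it unchanged. With one momentum parameter for both players, the two-way methods of [Zhang *et al.*, 2023] reduce to the following.

> **Algorithm 1: SGDAM-NEF (no error feedback)**
>
> **Input:** $z_0$, step sizes $\gamma,\lambda>0$, momentum $\beta\in[0,1)$. Set $m_{-1}=F(z_0)$.
>
> For $t=0,1,\dots$:
> 1. $m_t=\beta m_{t-1}+(1-\beta)F(z_t)$.
> 2. $x_{t+1}=x_t-\gamma\,\mathcal C(m_t^x)$ and $y_{t+1}=y_t-\lambda\,\mathcal C(m_t^y)$.

> **Algorithm 2: SGDAM-PEF (plain error feedback)**
>
> Run Algorithm 1 with $\mathcal C(m_t+e_t)$ in place of $\mathcal C(m_t)$, where $e_0=0$ and $e_{t+1}=m_t+e_t-\mathcal C(m_t+e_t)$.

For a fixed algorithm and fixed parameters, define

$$\varrho=\sup_{f\in\mathcal F(\mu,\ell),\ z_0}\ \limsup_{t\to\infty}\|z_t-z_*\|^{1/t},\qquad \mathcal T=\frac1{1-\varrho},$$

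with $\mathcal T=\infty$ if $\varrho\ge1$. Up to a constant, $\mathcal T$ is the worst-case asymptotic number of iterations per digit. Without compression or momentum, the step size $1/\ell$ contracts $\|z_t-z_*\|^2$ by the factor $1-1/\chi$, so $\mathcal T\le2\chi$.

## 4 Theoretical Analysis

The theorems are proved in the appendices.

**Theorem 1.** *Given Assumptions 1–2, let $\mathcal C$ be a greedy $\alpha$-contraction and let $n=\lceil60\sqrt{\chi/\alpha}\rceil$. If $\beta=0$ and*

$$\gamma=\lambda=\eta\le\frac{\alpha}{1600\,\chi\,\ell\,4^n},$$

*then Algorithm 1 satisfies*

$$\|z_t-z_*\|\le\frac{2\chi}{\sqrt\alpha}\,e^{-\alpha\eta\mu t/20}\,\|z_0-z_*\|.$$

*The largest such $\eta$ gives $\mathcal T\le\exp(O(\sqrt{\chi/\alpha}))$.*

The potential $\varphi(F(z_t))$ can increase to first order in $\eta$ whenever the selected coordinates change, so we do not argue step by step. We show instead that these increases cannot cancel strong monotonicity on more than $O(\sqrt{\chi/\alpha})$ consecutive dyadic time scales.

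**Remark 1.** Contraction alone does not imply convergence. Let $Q$ be a quarter turn of $\mathbb R^2$. Then $\mathcal C=(I+Q)/2$ is a $\frac12$-contraction. Take $f=\frac\mu2(\|x\|^2-\|y\|^2)+x^\top Qy$ with $\mu<1$, and let $\beta=0$, $\gamma=\lambda=\eta$ and $x_0=y_0\ne0$. Each iteration multiplies the norm by $|1-\eta(1+\mathrm i)(\mu+\mathrm i)/2|$, which exceeds 1 for every $\eta>0$.

**Theorem 2.** *Given Assumptions 1–2, let $\mathcal C$ be Top-$k$ with any tie-breaking rule, and let $d,d'\ge4k$. For any $\beta\in[0,1)$ and $\gamma,\lambda>0$, put*

$$r=\max\{\lambda/\gamma,\ \gamma/\lambda\},\qquad n=\Big\lfloor\min\big\{k/12,\ 10^{-8}\sqrt{\chi/r}\big\}\Big\rfloor.$$

*Then Algorithm 1 has $\mathcal T\ge3^{n/3}$.*

The proof superposes planar orbits whose periods grow geometrically. Each orbit is consistent with a monotone operator and supplies strict monotonicity at its own time scale. Together, $n$ scales produce a cycle of length exponential in $n$ on a problem with $\chi=O(n^2)$.

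**Remark 2.** For $\gamma=\lambda=\eta$ and $n\ge1$, the proof shows that the method fails to converge on some instance unless $\eta\ell(1-\beta)^2=O(n3^{-n})$. The cycling instances have bilinear coupling, and Top-$k$ never has to break a tie on them.

**Theorem 3.** *Given Assumptions 1–2, let $\mathcal C$ be a greedy $\alpha$-contraction and let $\beta=0$.*

*(a) Algorithm 2 with $\gamma=\lambda=\alpha/(7\ell)$ has $\mathcal T\le28\chi/\alpha$.*

*(b) Algorithm 1 with $\lambda=1/\ell$ and $\gamma=\alpha/(8\chi\ell)$ has $\mathcal T\le64\chi^2/\alpha^2$.*

Theorem 3 uses standard techniques. We include it so that the comparison below is made on one class.

**Corollary 1.** *Given Assumptions 1–2, fix $\alpha\le1/4$ and use Top-$k$ with $d=d'$ and $k=\alpha d\ge\sqrt\chi$. The following hold as $\chi\to\infty$.*

1. *For Algorithm 1, the infimum of $\mathcal T$ over $\beta$ and $\gamma=\lambda$ is $\exp(\Theta(\sqrt\chi))$. For Algorithm 2, it is $O(\chi)$.*
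2. *Algorithm 1 can have $\mathcal T$ polynomial in $\chi$ with $r=O(\chi)$, and it cannot unless $r=\Omega(\chi/\log^2\chi)$.*

This follows directly from Theorems 1–3.

**Remark 3.** The slowdown comes from greedy selection. Suppose instead that each block keeps a uniformly random fraction $\alpha$ of its coordinates, with one mask shared by all nodes. For $\beta=0$ and $\gamma=\lambda=1/\ell$, Eq. (4) gives $\mathbb E\|z_{t+1}-z_*\|^2\le(1-\alpha/\chi)\,\mathbb E\|z_t-z_*\|^2$, without error feedback.

**Remark 4.** An $L$-Lipschitz, $\mu$-strongly monotone operator satisfies Eq. (4) with $\ell=L^2/\mu$. Conversely, Eq. (4) makes $F$ $\ell$-Lipschitz. On the class defined by $\kappa=L/\mu$, the single-timescale complexity in Corollary 1 therefore lies between $\exp(\Omega(\sqrt\kappa))$ and $\exp(O(\kappa))$. Our bounds match in $\chi$, but not in $\kappa$.

## 5 Conclusion

With identical workers and exact gradients, Top-$k$ descent ascent converges on strongly monotone, cocoercive problems without error feedback. On a single timescale, its worst-case cost in the regime of Corollary 1 is exponential in $\sqrt\chi$, and momentum does not remove this cost. The interaction between the players is thus a separate reason to use error feedback.

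The result is asymptotic and its constants are large, so it does not explain the experiments of [Zhang *et al.*, 2023] quantitatively. Quadratic objectives, varying step sizes, and the exact dependence on $\alpha$ and $\kappa$ remain open.

## References

[Abernethy *et al.*, 2026] J. Abernethy, J. Lazarsfeld, and A. Wibisono. Arbitrarily slow polynomial convergence of fictitious play. arXiv:2610.08768.

[Berg Thomsen *et al.*, 2025] D. Berg Thomsen, A. Taylor, and A. Dieuleveut. Tight analyses of first-order methods with error feedback. arXiv:2506.05271.

[Beznosikov *et al.*, 2022] A. Beznosikov, P. Richtárik, M. Diskin, M. Ryabinin, and A. Gasnikov. Distributed methods with compressed communication for solving variational inequalities, with theoretical guarantees. *NeurIPS*.

[Beznosikov *et al.*, 2023] A. Beznosikov, S. Horváth, P. Richtárik, and M. Safaryan. On biased compression for distributed learning. *JMLR*, 24.

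[Daskalakis and Pan, 2014] C. Daskalakis and Q. Pan. A counter-example to Karlin's strong conjecture for fictitious play. *FOCS*.

[Goujaud *et al.*, 2023] B. Goujaud, A. Taylor, and A. Dieuleveut. Provable non-accelerations of the heavy-ball method. arXiv:2307.11291.

[Ha, 2026] J. Ha. Stochastic gradient descent ascent is suboptimal for nonconvex-PŁ min-max games. arXiv:2610.07814.

[Harris, 1998] C. Harris. On the rate of convergence of continuous-time fictitious play. *Games and Economic Behavior*, 22.

[Karimireddy *et al.*, 2019] S. P. Karimireddy, Q. Rebjock, S. Stich, and M. Jaggi. Error feedback fixes SignSGD and other gradient compression schemes. *ICML*.

[Lin *et al.*, 2020] T. Lin, C. Jin, and M. Jordan. On gradient descent ascent for nonconvex-concave minimax problems. *ICML*.

[Loizou *et al.*, 2021] N. Loizou, H. Berard, G. Gidel, I. Mitliagkas, and S. Lacoste-Julien. Stochastic gradient descent-ascent and consensus optimization for smooth games: Convergence analysis under expected co-coercivity. *NeurIPS*.

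[Richtárik *et al.*, 2021] P. Richtárik, I. Sokolov, and I. Fatkhullin. EF21: A new, simpler, theoretically better, and practically faster error feedback. *NeurIPS*.

[Robinson, 1951] J. Robinson. An iterative method of solving a game. *Annals of Mathematics*, 54.

[Stich *et al.*, 2018] S. Stich, J.-B. Cordonnier, and M. Jaggi. Sparsified SGD with memory. *NeurIPS*.

[Taylor *et al.*, 2017] A. Taylor, J. Hendrickx, and F. Glineur. Smooth strongly convex interpolation and exact worst-case performance of first-order methods. *Mathematical Programming*, 161.

[Yang *et al.*, 2020] J. Yang, N. Kiyavash, and N. He. Global convergence and variance-reduced optimization for a class of nonconvex-nonconcave minimax problems. arXiv:2002.09621.

[Zhang *et al.*, 2023] Y. Zhang, M. Qiu, and H. Gao. Communication-efficient stochastic gradient descent ascent with momentum algorithms. *IJCAI*.

## A Proof of Theorem 1

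Write $g_t=F(z_t)$, $v_t=\mathcal C(g_t)$, $\varphi_t=\varphi(g_t)$ and $N=\|v_0\|$. If $N=0$ then $z_0=z_*$, so assume $N>0$. We study one epoch of length

$$T=\lfloor1/(20\eta\ell)\rfloor\ge40(\chi/\alpha)4^n.\tag{5}$$

**Step 1: the messages share a direction.** We have $\|g_{t+1}-g_t\|\le\eta\ell\|v_t\|$, and $\|\mathcal C(\cdot)\|$ is 1-Lipschitz. By induction, for $t\le T$,

$$\|g_t-g_0\|\le0.1N,\qquad0.9N\le\|v_t\|\le1.1N.$$

Eq. (2) gives $\langle v_t,g_0\rangle\ge\|v_t\|(\|v_t\|-0.1N)\ge0.7N^2$ and $\|g_0\|\le N/\sqrt\alpha$. Therefore

$$\langle v_t,g_0/\|g_0\|\rangle\ge0.7\sqrt\alpha\,N.\tag{6}$$

**Step 2: monotonicity at each scale.** Let $v$ and $a$ be the sequences on $\mathbb Z$ that equal $v_t$ and $(g_t-g_{t+1})/\eta$ for $0\le t<T$ and vanish elsewhere. Norms and inner products of sequences sum over all times. For $j\ge1$, put $p=2^{-j}$ and $q=1-p$, and define

$$(H_ju)_t=p\sum_{i\ge0}q^iu_{t-i},\qquad D_j=\langle H_jv,H_ja\rangle.$$

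For finitely supported sequences $u,w$,

$$\langle H_ju,H_jw\rangle=\frac p{1+q}\sum_{s,t}q^{|t-s|}\langle u_t,w_s\rangle=\frac{p^3}{1+q}\sum_Iq^{|I|-1}\Big\langle\sum_{t\in I}u_t,\sum_{t\in I}w_t\Big\rangle,$$

where $I$ ranges over the finite nonempty integer intervals. The sums of $v$ and $a$ over an interval are $(z_s-z_t)/\eta$ and $(g_s-g_t)/\eta$ for the same pair $s,t$. Applying Eq. (4) to each interval gives

$$D_j\ge\mu\|H_jv\|^2,\qquad D_j\ge\|H_ja\|^2/\ell.\tag{7}$$

Let $j\le2n$. By Eq. (5), at least $T/2$ times $t\in[0,T)$ satisfy $q^{t+1}\le e^{-4}$. At those times, Eq. (6) gives $\|(H_jv)_t\|\ge0.98\cdot0.7\sqrt\alpha N$. Hence

$$D_j\ge D_*:=\mu\alpha TN^2/5\qquad(1\le j\le2n).\tag{8}$$

**Step 3: decrease of the potential.** Define $A_j=\sum_{t=0}^{T-1}\langle v_t,(H_ja)_{t-1}\rangle$. Set $g_t=g_0$ and $\varphi_t=\varphi_0$ for $t<0$, and let $\bar\varphi_t=\sum_{i\ge1}pq^{i-1}\varphi_{t-i}$. For $0\le t<T$, summation by parts and the subgradient inequality for $\varphi$ give

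$$\eta\langle v_t,(H_ja)_{t-1}\rangle=p\sum_{i\ge1}pq^{i-1}\langle v_t,g_{t-i}-g_t\rangle\le p(\bar\varphi_t-\varphi_t)=\bar\varphi_t-\bar\varphi_{t+1}.$$

Thus $\eta A_j\le\varphi_0-\bar\varphi_T$. Step 1 gives $|\varphi_{t+1}-\varphi_t|\le2\eta\ell N^2$ for $t<T$. Since $\sum_{i\ge1}ipq^{i-1}=2^j$, we obtain

$$\varphi_T\le\varphi_0-\eta A_j+2\eta\ell N^2\,2^j.\tag{9}$$

**Step 4: the differences $A_j-D_j$ are summable.** The Fourier multiplier of $H_j$ is $h_j(\theta)=p/(1-qe^{-\mathrm i\theta})$. Put $s=|1-e^{\mathrm i\theta}|$. Parseval's identity gives

$$A_j-D_j=\frac1{2\pi}\int_{-\pi}^{\pi}E_j(\theta)\,\hat v(\theta)^*\hat a(\theta)\,d\theta,\qquad E_j=e^{-\mathrm i\theta}h_j-|h_j|^2=\frac{p(e^{-\mathrm i\theta}-1)}{p^2+qs^2}.$$

As $q\ge1/2$, we have $|E_j|\le2\min\{p/s,s/p\}$ for $s>0$. Summing the geometric series yields, for every $J\ge1$,

$$\sum_{j\ge J}|E_j|\le8\min\{1,2^{-J}/s\}\le12|h_J|.$$

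By Cauchy–Schwarz and Eq. (7),

$$\sum_{j\ge J}|A_j-D_j|\le12\|v\|\,\|H_Ja\|\le12\|v\|\sqrt{\ell D_J}.\tag{10}$$

**Step 5: some $j\le2n$ has $A_j\ge D_j/2$.** Suppose not, and put $S_J=\sum_{j=J}^{2n}D_j$. Eq. (10) and $\|v\|^2\le1.21TN^2$ imply $S_J^2\le ZD_J$, where $Z=700\,\ell TN^2$. For $1\le J\le n$, it follows that

$$\frac1{S_{J+1}}-\frac1{S_J}=\frac{D_J}{S_JS_{J+1}}\ge\frac1Z.$$

Hence $S_{n+1}\le Z/n$. But Eq. (8) gives $S_{n+1}\ge nD_*$. So $n^2\le Z/D_*=3500\chi/\alpha$, which contradicts the choice of $n$.

**Step 6: conclusion.** Use this $j$ in Eq. (9). By Eqs. (5) and (8),

$$\varphi_T\le\varphi_0-\frac{\eta\mu\alpha TN^2}{10}+\frac{\eta\mu\alpha TN^2}{20}=\Big(1-\frac{\eta\mu\alpha T}{10}\Big)\varphi_0.$$

The same argument applies to every later epoch. Within an epoch $\|v_t\|$ grows by a factor of at most $1.1$, and $\eta\mu\alpha T\le1/20$. Therefore $\|\mathcal C(g_t)\|\le2e^{-\alpha\eta\mu t/20}N$ for all $t$. The theorem follows from $\mu\|z_t-z_*\|\le\|\mathcal C(g_t)\|/\sqrt\alpha$ and $N\le\ell\|z_0-z_*\|$. ∎

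## B Proof of Theorem 2

Put $\rho=1-\beta$. Let $R$ be the geometric random variable with $\Pr(R=i)=\rho\beta^{i-1}$ for $i\ge1$, so that $\mathbb ER=1/\rho$. Let $Q$ be the clockwise quarter turn of $\mathbb R^2$.

### B.1 An Orbit for One Time Scale

**Lemma 1.** *For each $P\in\{1,3,9,\dots\}$ there are $a(P)>0$, $\omega\in(0,2]$, and $4P$-periodic sequences $\xi_t,u_t,m_t,\nu_t\in\mathbb R^2$ with the following properties.*

*(a) Each $u_t$ is a signed coordinate vector, $u_{t+2P}=-u_t$, and*

$$\xi_{t+1}=\xi_t-u_t,\qquad m_t=\beta m_{t-1}+\rho(\omega Q\xi_t+\nu_t),\qquad\|\nu_{t+1}-\nu_t\|\le2.$$

*(b) $\langle m_t,u_t\rangle=a(P)$, and the other coordinate of $m_t$ has modulus less than $a(P)$.*

*(c) $\pi(t,s):=\langle\nu_t,\xi_t-\xi_s\rangle$ is nonnegative for all $t,s$. If $P\le|t-s|\le3P$, then*

$$\pi(t,s)+\pi\big(t+\lfloor P/2\rfloor,\ s+\lfloor P/2\rfloor\big)\ge P^2/36.$$

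*(d) $a(1)=\rho$, $a(P)\ge\rho^2P$, and $a(3P)\le27a(P)$.*

*Proof.* For $i\ge1$ let $\Psi_P(i)=\max\{0,\min\{i,P+1-i\}\}$. Define

$$\omega=\frac{\rho+\mathbb E\Psi_P(R)}{\mathbb E\min\{R,P\}}\in(0,2],\qquad a=a(P)=\frac{\omega P}2.$$

Let $\mathsf e_0=(1,0)$, $\mathsf e_1=(0,1)$ and $\mathsf e_{q+2}=-\mathsf e_q$. For $t=qP+i$ with $0\le i<P$, put $\psi_i=\Psi_P(P-i)=\min\{i+1,P-i\}$ and

$$u_t=\mathsf e_q,\qquad\xi_t=\Big(\frac P2-i\Big)\mathsf e_q+\frac P2\mathsf e_{q+1},\qquad\nu_t=\psi_i\mathsf e_{q+1}+\beta\mathbf 1_{[i=0]}\mathsf e_q.$$

Thus $\xi_t$ walks around the boundary of the square $[-P/2,P/2]^2$, and $\nu_t$ lies in the outward normal cone at $\xi_t$. Also,

$$\omega Q\xi_t=a\,\mathsf e_q+(\omega i-a)\,\mathsf e_{q+1}.$$

Set $m_t=a\,\mathsf e_q+(a-\delta_i)\,\mathsf e_{q+1}$, where

$$\delta_{-1}=2a,\qquad\delta_i=\beta\delta_{i-1}+\rho\,[\omega(P-i)-\psi_i].\tag{11}$$

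Unrolling this recursion gives $\delta_{P-1}=\omega\,\mathbb E\min\{R,P\}-\mathbb E\Psi_P(R)=\rho$.

*Part (a).* For $i\ge1$, the momentum recursion follows from Eq. (11). For $i=0$, we have $m_{t-1}=(a-\rho)\mathsf e_q-a\,\mathsf e_{q+1}$. The $\mathsf e_{q+1}$ component again follows from Eq. (11), and the $\mathsf e_q$ component is $\beta(a-\rho)+\rho(a+\beta)=a$. For $P\ge3$, each coordinate of $\nu_t$ changes by at most 1 per step. The case $P=1$ is treated at the end.

*Part (b).* We need $0<\delta_i<2a$ for $0\le i<P$. The bracket in Eq. (11) is less than $2a$, which gives the upper bound. Suppose that $i$ is the first index with $\delta_i\le0$. Then the bracket at $i$ is nonpositive. Since $\psi_i/(P-i)$ is nondecreasing in $i$, all later brackets are nonpositive too. This gives $\delta_{P-1}\le0$, a contradiction.

*Part (c), for $P\ge3$.* Nonnegativity holds because $\nu_t$ is an outward normal. If $P\le|t-s|\le3P$, then $\xi_s$ has distance at least $\min\{i,P-i\}$ from the line $\langle\mathsf e_{q+1},\cdot\rangle=P/2$. Hence

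$$\pi(t,s)\ge\min\{i,P-i\}^2=\operatorname{dist}(t,P\mathbb Z)^2.$$

The distances of $t$ and $t+\lfloor P/2\rfloor$ from $P\mathbb Z$ sum to at least $\lfloor P/2\rfloor\ge P/3$. One of them is therefore at least $P/6$.

*Part (d).* The value $a(1)=\rho$ is immediate. The lower bound follows from $\mathbb E\Psi_P(R)\ge\rho$ and $\mathbb E\min\{R,P\}\le1/\rho$. For $b\in\{0,1,2\}$ and $i\ge1$, we have $\Psi_{3P}(3i-b)\le3\Psi_P(i)$ and $\Pr(R=3i-b)\le\Pr(R=i)$. Thus $\mathbb E\Psi_{3P}(R)\le9\,\mathbb E\Psi_P(R)$. The denominator of $\omega$ is nondecreasing in $P$, so $a(3P)\le27a(P)$.

*The case $P=1$.* Here

$$\omega Q\xi_t+\nu_t=\mathsf e_q+\beta\mathsf e_{q+1}=\rho\,Q\xi_t+(1+\beta)\xi_t.$$

Keep $a,\xi_t,u_t,m_t$, and replace $\omega$ by $\rho$ and $\nu_t$ by $(1+\beta)\xi_t$. Then (a) holds, and $\pi(t,s)\ge1/2$ whenever $t\not\equiv s\pmod4$. This proves (c). ∎

### B.2 Superposing the Time Scales

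We use the following case of the interpolation theorem of [Taylor *et al.*, 2017]. Suppose that finitely many triples $(x_t,p_t,c_t)$ satisfy

$$c_s-c_t-\langle p_t,x_s-x_t\rangle\ge\frac{\|p_s-p_t\|^2}{2\Lambda}\quad\text{for all }s,t.\tag{12}$$

Then some convex, $\Lambda$-smooth function on the whole space has value $c_t$ and gradient $p_t$ at each $x_t$.

**Lemma 2.** *Let $n\ge1$, $k\ge12n$, $\sigma=1/(7776n)$, and $2\rho\le M\le3^n\rho^2$. In some dimension at most $3k$, there exist*

- *a $\sigma$-strongly convex, $(5\cdot10^4/\sigma)$-smooth function $h$,*
- *a skew-symmetric matrix $A$ with $\|A\|\le432$, and*
- *periodic sequences $(x_t)_{t\in\mathbb Z}$ and $(\mathbf m_t)_{t\in\mathbb Z}$,*

*such that $g_t:=\nabla h(x_t)+Ax_t$ satisfies*

$$\mathbf m_t=\beta\mathbf m_{t-1}+\rho g_t,\qquad x_{t+1}=x_t-\tfrac1M\operatorname{Top}_k(\mathbf m_t),\qquad\|g_{t+1}-g_t\|_\infty\le700.$$

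*Exactly $k$ entries of each $\mathbf m_t$ have modulus $M$, and all other entries have smaller modulus.*

*Proof.* Let $J$ be the largest index such that $2a(3^j)\le M$ for all $j\le J$. Put $\bar P=3^J$ and $\bar a=a(\bar P)$. Lemma 1(d) gives $0\le J<n$ and $M<54\bar a$. We mark the orbit of Lemma 1 for $\bar P$ with bars.

We build $k$ blocks. Each has a position $x_t$, a momentum $\mathbf m_t$, a skew matrix $A$, and a vector $\boldsymbol\nu_t$, with $\mathbf m_t=\beta\mathbf m_{t-1}+\rho(Ax_t+\boldsymbol\nu_t)$.

*Small blocks.* These lie in $\mathbb R^2$. With $\theta=M/\bar a$, take $x_t=\bar\xi_t$, $\mathbf m_t=\theta\bar m_t$, $A=\theta\bar\omega Q$ and $\boldsymbol\nu_t=\theta\bar\nu_t$.

*Large blocks.* Define $B:\mathbb R^2\times\mathbb R^2\to\mathbb R^8$ by

$$B(v,w)=(v_i+\tau w_{i'})_{i,i'\in\{1,2\},\ \tau=\pm1}.$$

Then $B^\top B=4I$. A large block combines the barred orbit with an orbit of Lemma 1 for some $P=3^j$, $j\le J$, shifted in time by $0$ or $\lfloor P/2\rfloor$. Put $\theta=(M-a(P))/\bar a\in(0,54]$ and

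$$\mathbf m_t=B(\theta\bar m_t,m_t),\qquad\boldsymbol\nu_t=B(\theta\bar\nu_t,\nu_t),\qquad A=B\operatorname{diag}(\theta\bar\omega Q,\ \omega Q)B^\top.$$

By Lemma 1(b), $\mathbf m_t$ has a unique entry of largest modulus, and that modulus is $\theta\bar a+a(P)=M$. Let $b_t$ be the coordinate vector of this entry, multiplied by the entry's sign. Then $B^\top b_t=(\bar u_t,u_t)$.

Define $x_0=\frac14B(\bar\xi_0,\xi_0)$ and $x_{t+1}=x_t-b_t$. Then $B^\top x_t=(\bar\xi_t,\xi_t)$, so the momentum recursion follows from Lemma 1(a). Since $\bar P/P$ is odd, a shift by $2\bar P$ negates both $\bar u_t$ and $u_t$, and hence negates $b_t$. Thus $x_t$ has period $4\bar P$.

*Assembly.* For each $j\le J$ and each of the two shifts, take $\lfloor k/(12n)\rfloor\ge k/(24n)$ large blocks. We count both shifts even when they coincide. This uses at most $k/6$ blocks. Make the remaining blocks small and concatenate all $k$ of them. The total dimension is at most $3k$.

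Each block has one momentum entry of modulus $M$. Top-$k$ selects exactly these entries, which gives the stated update of $x_t$. In each block, $\|A\|\le4\cdot54\cdot2=432$, the position moves by 1 per step, and $\boldsymbol\nu_t$ moves by at most $4\sqrt{54^2+1}\le220$ per step.

*Interpolation.* Let $s,t$ have cyclic distance $\delta\in[1,2\bar P]$ modulo $4\bar P$. Choose $j\le J$ with $3^j\le\delta\le3^{j+1}$. A large block contributes $\theta\bar\pi(t,s)+\pi(t,s)$ to $\langle\boldsymbol\nu_t,x_t-x_s\rangle$, and a small block contributes $\theta\bar\pi(t,s)$. All these terms are nonnegative. Keeping only the terms $\pi$ at scale $j$, Lemma 1(c) gives

$$\langle\boldsymbol\nu_t,x_t-x_s\rangle\ge\frac k{24n}\cdot\frac{(\delta/3)^2}{36}=\sigma k\delta^2.$$

We also have $\|x_t-x_s\|^2\le k\delta^2$ and $\|\boldsymbol\nu_t-\boldsymbol\nu_s\|^2\le220^2k\delta^2$.

Set $p_t=\boldsymbol\nu_t-\sigma x_t$ and $c_t=-\frac\sigma2\|x_t\|^2$. The left side of Eq. (12) equals

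$$\langle\boldsymbol\nu_t,x_t-x_s\rangle-\tfrac\sigma2\|x_t-x_s\|^2\ge\tfrac12\sigma k\delta^2,$$

and $\|p_s-p_t\|^2\le221^2k\delta^2$. So Eq. (12) holds with $\Lambda=221^2/\sigma$. Let $h$ be the interpolating function plus $\frac\sigma2\|\cdot\|^2$. It has the required convexity and smoothness, and $\nabla h(x_t)=\boldsymbol\nu_t$. Finally, each block of $g_t$ moves by at most $432+220\le700$ per step. ∎

### B.3 Reaching the Cycle

Algorithm 1 starts with its momentum equal to the gradient, which need not hold anywhere on the cycle. We therefore add $k$ coordinates that occupy Top-$k$ until the other coordinates have acquired the correct momentum.

**Lemma 3.** *In the setting of Lemma 2, put $c=4\cdot10^6/\sigma$. Suppose that $M\ge3c/\rho$ and $d,d'\ge4k$. Then there are $f\in\mathcal F(\sigma/2,12c)$ and $z_0$ for which Algorithm 1 with $\gamma=\lambda=1/M$ enters a nonconstant cycle.*

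*Proof.* *A scalar run.* Consider

$$p_{-1}=q_0\in[2M,3M],\qquad p_i=\beta p_{i-1}+\rho q_i,\qquad q_{i+1}=q_i-cp_i/M.$$

Each $p_i$ is linear in $q_0$, so we can choose $q_0$ such that no $p_i$ equals $M$. Let $N$ be the first index with $p_N<M$. It is finite, because $q_i$ drops by more than $c$ at every step with $p_i>M$.

Up to time $N$, both sequences are nonincreasing and $q_i\le p_i$. Moreover, $c<q_i-q_{i+1}\le3c$ for $i<N$. Since $q_0-q_N>M$, we get $N\ge M/(3c)\ge1/\rho$.

Put $\Delta=p_{N-1}-q_N=\mathbb E[q_{\max\{N-R,0\}}-q_N]$. As $\mathbb E\min\{R,N\}=(1-\beta^N)/\rho\ge1/(2\rho)$, we have

$$\frac c{2\rho}\le\Delta\le\frac{3c}\rho\le M.$$

In particular, $q_N>0$.

On the cycle, $\mathbf m_{-1}=\mathbb E\,g_{-R}$, so $\|\mathbf m_{-1}-g_0\|_\infty\le700/\rho$. Define

$$b=\frac{\mathbf m_{-1}-g_0}\Delta,\qquad E=\frac ck\,b\,\mathbf 1^\top,$$

where $\mathbf 1\in\mathbb R^k$ is the all-ones vector. Then $\|b\|_\infty\le1400/c\le1$ and $\|E\|\le1400\sqrt3\le2500$.

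*The enlarged dynamics.* For $w\in\mathbb R^k$, let

$$G(x,w)=\big(\nabla h(x)+Ax+Ew,\ \ q_N\mathbf 1+cw\big).$$

Run Top-$k$ with momentum $\beta$ and step size $1/M$ on $G$. Start at $(x_0,\frac{q_0-q_N}c\mathbf 1)$, with the initial momentum equal to $G$ at that point.

We claim that the iterate at each step $i\le N$ is $(x_0,\frac{q_i-q_N}c\mathbf 1)$. At this point $G$ equals $(g_0+(q_i-q_N)b,\ q_i\mathbf 1)$. If the claim holds through step $i<N$, the momentum is therefore

$$\big(\mathbf m_{-1}+(p_i-p_{N-1})b,\ \ p_i\mathbf 1\big).$$

Its first part has sup-norm at most $M+p_i-p_{N-1}<p_i$. So Top-$k$ selects exactly the $w$ coordinates, and the claim holds at step $i+1$.

At step $N$ we have $w=0$, and the previous $x$-momentum is $\mathbf m_{-1}$. From then on, the entries of the $w$-momentum stay in $[q_N,p_N]\subset(0,M)$. They are never selected again, and $x$ follows the cycle.

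*The minimax problem.* Write $X=(x,w)$. Then $G(X)=\nabla\tilde h(X)+\tilde AX$, where

$$\tilde h(X)=h(x)+\tfrac12x^\top Ew+\tfrac c2\|w\|^2+q_N\mathbf 1^\top w,\qquad\tilde A=\begin{pmatrix}A&E/2\\-E^\top/2&0\end{pmatrix}.$$

Since $c-\|E\|^2/(2\sigma)\ge\sigma/2$, the function $\tilde h$ is $\sigma/2$-strongly convex. It is also $(5\cdot10^6/\sigma)$-smooth. The matrix $\tilde A$ is skew-symmetric with norm at most $1700$. Set

$$f(X,Y)=\tilde h(X)+X^\top\tilde AY-\tilde h(Y).$$

Then $F(X,Y)=(\nabla\tilde h(X)+\tilde AY,\ \nabla\tilde h(Y)+\tilde AX)$. The linear map $(X,Y)\mapsto(\tilde AY,\tilde AX)$ is skew, so $F$ is $\sigma/2$-strongly monotone. Cocoercivity of the gradient of a smooth convex function gives

$$\|F(z)-F(z')\|^2\le\Big(\frac{10^7}\sigma+\frac{4\cdot1700^2}\sigma\Big)\langle F(z)-F(z'),z-z'\rangle.$$

The constant is at most $12c$, so $f\in\mathcal F(\sigma/2,12c)$.

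Since $F(X,X)=(G(X),G(X))$, two players who both start at the point above follow the trajectory just constructed. Each uses at most $4k$ coordinates. Give any remaining coordinates separable quadratic terms, of curvature $\sigma$ for the minimizer and $-\sigma$ for the maximizer, and start them at zero. They never move. ∎

### B.4 Completing the Proof

We may assume $n\ge1$, since $\mathcal T\ge1$ always holds.

**Equal step sizes.** Let $\gamma=\lambda=\eta$, and take $\sigma$ and $c$ from Lemmas 2 and 3. Scaling $f$ by a positive constant and $\eta$ by its inverse preserves the iterates, so we may assume $\ell=12c$. Since $\chi\ge10^{16}n^2\ge24c/\sigma$, we have $\mu\le\sigma/2\le1$.

Two of the three cases below use quadratics. For $\zeta\in\mathbb C$ with $\operatorname{Re}\zeta\ge\mu$ and $|\zeta|^2\le\ell\operatorname{Re}\zeta$, the function

$$f_\zeta(x,y)=\tfrac12(\operatorname{Re}\zeta)(\|x\|^2-\|y\|^2)-(\operatorname{Im}\zeta)\,x^{(1)}y^{(1)}$$

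belongs to $\mathcal F(\mu,\ell)$, where the superscript denotes the first coordinate. Start with $x^{(1)}=1$ and all other coordinates zero. Top-$k$ is then exact. The numbers $x_t^{(1)}+\mathrm i\,y_t^{(1)}$ follow a linear recurrence with initial values $1$ and $1-\eta\zeta$, and with characteristic polynomial

$$\Pi(s)=s^2-(1+\beta-\eta\rho\zeta)s+\beta.$$

Let $\varrho_\zeta$ be the largest modulus of a root. Because $\Pi(1-\eta\zeta)=\beta\eta^2\zeta^2$, neither root is absent from the solution when $\beta>0$. When $\beta=0$, the roots are $1-\eta\zeta$ and $0$. In both cases $\varrho\ge\varrho_\zeta\ge\sqrt\beta$.

*Case 1: $\eta\ell>4\rho$.* Take $\zeta=(1+\mathrm i)\ell/2$, and suppose that $\varrho_\zeta\le1$. The sum of the roots is then $s+\beta/s$ for some nonzero $s$ with $\sqrt\beta\le|s|\le1$. It therefore lies in the filled ellipse with real semiaxis $1+\beta$ and imaginary semiaxis $\rho$. With $u=\eta\rho\ell/2$, this says

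$$\Big(1-\frac u{1+\beta}\Big)^2+\frac{u^2}{\rho^2}\le1.$$

Hence $u\le2\rho^2$, which contradicts $\eta\ell>4\rho$. So $\mathcal T=\infty$.

*Case 2: $\eta\ell\le4\rho$ and $\eta\rho^2\ge3^{-n}$.* Then $M=1/\eta$ satisfies $2\rho\le3c/\rho\le M\le3^n\rho^2$. Lemma 3 gives a nonconvergent run on a member of $\mathcal F(\mu,\ell)$. So $\mathcal T=\infty$.

*Case 3: $\eta\rho^2<3^{-n}$.* Take $\zeta=\mu$. If $\varrho_\zeta\ge1$, we are done. Otherwise $1-\varrho_\zeta\le1-\sqrt\beta\le\rho$ and $(1-\varrho_\zeta)^2\le|\Pi(1)|=\eta\rho\mu$. Multiplying these gives $(1-\varrho_\zeta)^3\le3^{-n}$, so $\mathcal T\ge3^{n/3}$.

**Unequal step sizes.** Suppose that $\lambda=r\gamma$. Take the instance $f\in\mathcal F(\mu,\ell/r)$ just constructed for the common step size $\lambda$, and put $\tilde f(x,y)=f(\sqrt r\,x,y)$. Its operator is $z\mapsto SF(Sz)$ with $S=\operatorname{diag}(\sqrt r\,I,I)$. Since $I\preceq S\preceq\sqrt r\,I$, we have $\tilde f\in\mathcal F(\mu,\ell)$.

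The two blocks are compressed separately, and positive scaling preserves the ordering of entries within a block. Hence $S$ maps the run on $\tilde f$ with step sizes $(\gamma,\lambda)$ to the run on $f$ with step sizes $(\lambda,\lambda)$. The two runs have the same asymptotic rate. If $\gamma=r\lambda$, rescale $y$ instead. ∎

## C Proof of Theorem 3

**(a)** We use the virtual iterate of [Stich *et al.*, 2018]. Translate so that $z_*=0$, and put $\eta=\alpha/(7\ell)$, $g_t=F(z_t)$ and $\tilde z_t=z_t-\eta e_t$. Then $\tilde z_{t+1}=\tilde z_t-\eta g_t$. Contraction and Young's inequality give

$$\|e_{t+1}\|^2\le\Big(1-\frac\alpha2\Big)\|e_t\|^2+\frac2\alpha\|g_t\|^2,\qquad2\langle g_t,e_t\rangle\le\frac\alpha4\|e_t\|^2+\frac4\alpha\|g_t\|^2.$$

Let $V_t=\|\tilde z_t\|^2+\eta^2\|e_t\|^2$. By Eq. (4),

$$\begin{aligned}V_{t+1}-V_t&\le-2\eta\langle g_t,z_t\rangle+\frac{7\eta^2}\alpha\|g_t\|^2-\frac{\alpha\eta^2}4\|e_t\|^2\\&\le-\eta\mu\|z_t\|^2-\frac{\alpha\eta^2}4\|e_t\|^2.\end{aligned}$$

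Since $V_t\le2\|z_t\|^2+3\eta^2\|e_t\|^2$, we obtain $V_{t+1}\le(1-\alpha/(14\chi))V_t$. Together with $\|z_t\|^2\le2V_t$, this gives $\mathcal T\le28\chi/\alpha$.

**(b)** Let $\Phi(x)=\max_yf(x,y)$, with maximizer $y^*(x)$. Then $\Phi$ is $\mu$-strongly convex and $F(x,y^*(x))=(\nabla\Phi(x),0)$. By Eq. (4), $\Phi$ is $\ell$-smooth and $y^*$ is Lipschitz. Write $F(x,y)=(g_x,g_y)$. Applying Eq. (4) to $(x,y)$ and $(x,y^*(x))$ gives

$$\|\nabla\Phi(x)-g_x\|^2\le\ell\,\langle g_y,y-y^*(x)\rangle\le\chi\|g_y\|^2.\tag{13}$$

We use a potential of the type in [Yang *et al.*, 2020]:

$$V(x,y)=[\Phi(x)-\Phi(x_*)]+[\Phi(x)-f(x,y)].$$

At the current iterate, let $u=\mathcal C(g_x)$ and $w=\mathcal C(g_y)$. Smoothness, Eq. (2) and Eq. (13) give

$$V_{t+1}-V_t\le-\gamma\|u\|^2-\lambda\|w\|^2+2\gamma\sqrt{\chi/\alpha}\,\|u\|\|w\|+\tfrac32\ell\gamma^2\|u\|^2+\tfrac12\ell\lambda^2\|w\|^2.$$

The cross term is at most $\frac\gamma2\|u\|^2+\frac\lambda4\|w\|^2$. Since $\ell\gamma\le1/8$ and $\ell\lambda=1$, it follows that

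$$V_{t+1}\le V_t-\frac\alpha4\big(\gamma\|g_x\|^2+\lambda\|g_y\|^2\big).$$

Strong convexity, strong concavity and Eq. (13) imply

$$2\mu V_t\le\|\nabla\Phi(x_t)\|^2+\|g_y\|^2\le2\|g_x\|^2+3\chi\|g_y\|^2\le\frac2\gamma\big(\gamma\|g_x\|^2+\lambda\|g_y\|^2\big).$$

Thus $V_{t+1}\le(1-\alpha^2/(32\chi^2))V_t$. Finally, $V\ge\frac\mu2(\|x-x_*\|^2+\|y-y^*(x)\|^2)$ and $y^*$ is Lipschitz, so $\|z_t-z_*\|^2$ is at most a fixed multiple of $V_t$. This gives $\mathcal T\le64\chi^2/\alpha^2$. ∎
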